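# Count tokens and not sentences: A reading-complexity theory of the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that predicts its own latents recovers the Random Hierarchy Model from a number of sentences that is essentially independent of the depth $L$. But each sentence contains $s^L$ tokens, and the data budgets of children and language models are measured in tokens. How many tokens must a learner read? We determine the exponential rate. For a large vocabulary $v$ and $m=v^{\alpha+o(1)}$ rules per symbol, $(\beta(\alpha)+o(1))^L$ tokens are necessary and sufficient, up to a factor polynomial in $v$. The upper bound uses one fixed mask. The lower bound holds for every algorithm, however it chooses which tokens to read. The same quantity is the threshold for depth-independent sample complexity: a learner that reads $k$ tokens per sentence needs at least roughly $m^{L-\log_\beta k}$ sentences. The function $\beta$ is continuous but in general not Hölder continuous, and it matches the entropy count $1+\alpha$ only at integers. For $m=\sqrt v$ it is the golden ratio.

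## 1 Introduction

Language models are trained on far more tokens than a child ever hears. Korchinski, Favero and Wyart [1] studied this gap in the Random Hierarchy Model (RHM) [2], a random grammar on a tree of depth $L$ and branching factor $s$, with $v$ symbols per level and $m$ rules per symbol. Networks trained on token-level objectives are observed to need about $vm^{L+1}$ sentences [3]. In contrast, the Iterative Latent Clustering (ILC) algorithm of [1] needs $\widetilde O(vm^3)$ sentences under a separation assumption, with only a logarithmic dependence on depth.

This bound counts sentences. To compute a single high-level latent, ILC reads every token beneath it, so its cost in tokens still grows as $s^L$. The grammar is redundant, however, and a learner might infer a latent from a few of its descendants. It might also skip ahead, abandon uninformative sentences, or pool weak evidence from many short glimpses. Two questions follow. How many tokens does it take to learn the grammar? And how much of each sentence must be visible for the number of sentences to stay independent of depth?

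Both answers are governed by one number $\beta=\beta(\alpha)$, where $m=v^{\alpha+o(1)}$. We prove three results.

1. **The reading exponent** (Section 3). The number $\beta$ solves a deterministic optimization problem on the tree. It is continuous in $\alpha$, is an algebraic integer at rational $\alpha$, and has a logarithmic cusp at each interior integer.
2. **Matching bounds on the number of tokens** (Sections 4 and 5). Up to factors polynomial in $v$, reading $(\beta+\varepsilon)^L$ tokens through a fixed mask suffices, and no algorithm succeeds with $(\beta-\varepsilon)^L$.
3. **A threshold for depth-independent learning** (Section 5). With $O((\beta+\varepsilon)^L)$ visible tokens per sentence, $\mathrm{poly}(v)\log L$ sentences suffice. With $(\beta-\varepsilon)^L$, every learner needs $m^{\Omega(L)}$ sentences.

*Measured in tokens, the cost of learning is exponential in depth for every objective.* Yet when $\alpha<s-1$, a deep grammar can be learned from fewer tokens than one sentence contains.

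**Related work.** The closest work is [1], whose level-by-level scheme our upper bound follows. It and the other analyses of the RHM and its variants [2–5] count sentences. Cagnetta and Wyart [3] relate the size of the training set to an effective context window for last-token prediction. Gaitonde et al. [6] bound the context length needed to *generate* from broadcast models. We know of no earlier result on the number of freely chosen tokens needed to learn the RHM.

Learning from a few attributes per example goes back to Ben-David and Dichterman [7], and exact query exponents for recursive functions to Saks and Wigderson [8]. Our lower bounds use the simulation technique of Gavinsky, Lee, Santha and Sanyal [9], extended from two symbols to $v$. One level of the RHM behaves like a ramp secret-sharing scheme [10]. Our synonym test is the substitutability test of distributional learning [11].

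## 2 Preliminaries

**The Random Hierarchy Model.** Levels run from $0$ (tokens) to $L\ge2$ (root), each with a copy of a vocabulary $V$ of size $v$. Independently for each $\ell<L$, a uniformly random set $\mathcal S_\ell\subset V^s$ of $vm$ tuples is split uniformly into groups $\mathcal R_{\ell,a}$ of size $m$, one for each $a\in V$. We write $\mathcal R_\ell$ for this collection of rules. A sentence is grown from a uniform root: each symbol $a$ at level $\ell+1$ is independently replaced by a uniform tuple of $\mathcal R_{\ell,a}$. Tuples in the same group are *synonyms*. As in [1], to *recover the grammar* is to output $\mathcal R_0,\dots,\mathcal R_{L-2}$ up to a renaming of the hidden symbols.

**Asymptotic regime.** We fix $s\ge2$, $\alpha\in(0,s-1]$ and $f_0<1$, and let $v\to\infty$ with
$$
\frac{\log m}{\log v}\to\alpha,\qquad f:=\frac m{v^{s-1}}\le f_0 .
$$
The regime of fixed $f$ considered in [1] is the endpoint $\alpha=s-1$. We also fix $0<\varepsilon<\min(\alpha,1/2)$. Constants $c,C>0$ depend only on $s,\alpha,f_0,\varepsilon$. All claims are for large $v$, and $o(1)$ terms are uniform over the stated range of $L$. Success probabilities include the draw of the grammar.

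**Learners.** A learner knows $s,v,m,L$ and has access to independent sentences. At each step it names a sentence and a position, and reads that token. Its choices may be random and may depend on everything it has read. Its computation is unrestricted.

## 3 The reading exponent

**Scores.** The following count motivates the definition. A level has about $v^{1+\alpha}$ rules. If the tokens read beneath the $j$-th child of a node leave a fraction $v^{-u_j}$ of that child's symbols possible, then about $v^{1+\alpha-\sum_ju_j}$ rules survive. Thus the first $\alpha$ units of information about the children say nothing about the parent.

Let $I$ be a set of leaves of the $s$-ary tree of height $d$. Give score $1$ to the leaves in $I$ and $0$ to the others. A node whose children have scores $u_1,\dots,u_s$ gets the *$\alpha$-score*
$$
u=\min\Big\{1,\ \max\Big\{0,\ \sum_{j=1}^s u_j-\alpha\Big\}\Big\}. \tag{1}
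$$
The score of $I$ is the score of the root. Let $M_d(\alpha)$ be the least size of a set of score $1$, and $N_d(\alpha)$ the least size of a set of positive score. Substituting one set into the chosen leaves of another gives $M_{d+e}\le M_dM_e$. We can therefore define
$$
\beta(\alpha):=\lim_{d\to\infty}M_d(\alpha)^{1/d}=\inf_{d\ge1}M_d(\alpha)^{1/d}.
$$

**An example.** Take $\alpha=1/2$. To identify a node, identify one child and narrow a second down to $\sqrt v$ candidates. To narrow a node down to $\sqrt v$ candidates, identify one of its children. The cost obeys the Fibonacci recursion.

**Theorem 1 (Shape of the exponent).**

*(i) The function $\beta$ is continuous and nondecreasing, and $1+\alpha\le\beta(\alpha)\le1+\lceil\alpha\rceil$. It equals $1+\alpha$ exactly when $\alpha$ is an integer, and equals $s$ exactly when $\alpha=s-1$.*

*(ii) At rational $\alpha$ it is an algebraic integer. For integers $1\le p\le s-1$ and odd $q\ge1$,*
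$$
\beta\big(p-\tfrac12\big)=\frac{p+\sqrt{p^2+4p}}2,\qquad \beta(1/q)=4^{1/(q+1)} .
$$

*(iii) For integers $1\le p\le s-2$, as $\eta\downarrow0$,*
$$
\log\frac{\beta(p+\eta)}{p+1}\sim\frac{\log(p+1)\,\log\frac{p+2}{p+1}}{\log(1/\eta)} .
$$

A rule carries $1+\alpha$ symbols' worth of entropy, which suggests the rate $1+\alpha$. The true rate is larger because partial information about a child costs disproportionately many tokens. The proof is in Appendix A.

## 4 Recovering the grammar through a fixed mask

**The algorithm.** Iterating an optimal set of bounded height gives, for each $\ell$, a self-similar set $I_\ell$ of $O((\beta+\varepsilon)^\ell)$ positions beneath a level-$\ell$ node. For $\ell=0,\dots,L-2$, the learner does the following.

1. In each sentence, it reads the copy of $I_\ell$ beneath each of the first $s^2$ nodes of level $\ell$.
2. Using the rules already learned, it lists the symbols that each of these nodes could carry. It keeps the sentence if all $s^2$ lists are singletons, which yields a string of $s$ tuples.
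3. It declares two initial tuples synonyms if they have been seen with the same set of continuations.

**Theorem 2 (Upper bound).** *Let $L\le\exp(v^c)$. There is a set of at most $C(\beta+\varepsilon)^L$ positions, independent of the grammar, such that the algorithm recovers the grammar with probability $1-o(1)$ after reading these positions in $Cvm^{s+1}\log(Lv)$ sentences.*

A priori, ambiguities could accumulate over the exponentially many nodes beneath a latent. Appendix B shows that the lists stay short at every level.

**The prefactor.** Theorem 2 needs no separation assumption. Under the balancedness, separation and stable-clustering assumptions of [1], ILC can run on the same mask with $O(vm^3\log(Lv))$ sentences. Discard a sentence if its tuple is not decoded, and replace the cousin's one-hot vector by zero if the cousin is not decoded. By Lemma 7, tuple frequencies fall by a factor of at most $2^s$. Each coordinate of the context vectors is multiplied by a number in $[1/2,1]$ that does not depend on the tuple. Synonyms therefore keep equal context vectors, the separation at most halves, and the concentration argument of [1] applies.

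## 5 Lower bounds for every learner

The next two theorems hold even if the learner is given the rules $\mathcal R_0,\dots,\mathcal R_{L-3}$ and the root label of every sentence. They thus cover supervised learning as well.

**Theorem 3 (Total number of tokens).** *Let $L\le\exp(v^c)$. A learner that reads at most $c\,vm\,(\beta-\varepsilon)^L$ tokens in total recovers the grammar with probability $o(1)$.*

For $\log v\ll L\le v^{o(1)}$, Theorems 2 and 3 show that the optimal number of tokens is
$$
\beta(\alpha)^{L+o(L)} .
$$
At fixed $f$ we have $\beta=s$, so reading whole sentences is optimal at the exponential scale. For $s=2$ and $m=\sqrt v$, the optimum is the sentence length raised to the power $0.694\ldots$

**Theorem 4 (Tokens per sentence).** *Let $L\le v^c$ and $k\ge1$. A learner that reads at most $k$ tokens in each of*
$$
P\le m^{(1-\varepsilon)L-\log_\beta k-C}
$$
*sentences recovers the grammar with probability $o(1)$.*

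Below the threshold $k=\beta^L$, each factor $\beta$ removed from the view multiplies this lower bound by $m$. For bounded $k$ it has the same exponential scale $m^L$ that correlation arguments predict for token-level learning [2, 3]. Here that scale is an information-theoretic lower bound.

The same exponent governs inference once the grammar is known.

**Corollary 5 (Classifying one sentence).** *Let $L\le\exp(v^c)$. The following holds for a fraction $1-o(1)$ of grammars. A fixed set of at most $C(\beta+\varepsilon)^L$ tokens determines the root with probability at least $1-\varepsilon$. An algorithm that knows the grammar and reads at most $k$ tokens finds the root with probability at most $1/v+Ck(\beta-\varepsilon)^{-L}$.*

**Why adaptivity does not help.** Cut the tree into slabs of $d$ levels. Within a slab, a learner must read about $\beta^d$ bottom symbols before their likelihood depends appreciably on the top symbol. Until then, its requests can almost always be answered, with the correct distribution, without looking at the top symbol. Each slab thus divides the number of requests by about $\beta^d$. Once few requests remain, each further level divides the signal by about $\sqrt m$. Appendix C gives the proofs.

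## 6 Conclusion

We have determined the exponential rate at which the number of tokens needed to learn the RHM grows with depth. That rate is also the cost of identifying one high-level latent. In this sense, a learner can have depth-independent sample complexity only if it sees enough of each sentence to compute its top latents.

**Practical implications.** When $\alpha<s-1$, a learner can keep depth-independent sample complexity while seeing an exponentially small fraction of each sentence. Choosing positions from the content of the sentence does not improve the exponent over a fixed self-similar mask.

**Limitations.** The results assume a large vocabulary and a known tree, and the algorithm of Section 4 is not a network trained by gradient descent. The prefactors in Theorems 2 and 3 differ by a polynomial in $v$. Theorem 4 locates the threshold, but we do not claim that its bound on $P$ is tight below the threshold.

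## Appendix A. Proof of the properties of the exponent

By (1), a node of score $u>0$ satisfies
$$
\textstyle\sum_j u_j\ge u+\alpha. \tag{2}
$$
A *certificate for $b$* is a function $\psi\ge0$ on scores, with $\psi(0)=0<\psi(1)$, such that $\sum_j\psi(u_j)\ge b\,\psi(u)$ at every node. Summing level by level gives $|I|\,\psi(1)\ge b^d\psi(1)$ for any set of score $1$. A certificate therefore proves $\beta\ge b$.

### A.1 Partial and full information have the same rate

**Lemma 6.** *(a) We have $1+\alpha\le\beta\le1+\lceil\alpha\rceil$, and $\beta<s$ if $\alpha<s-1$. (b) There is $c_\alpha>0$ with $c_\alpha\beta^d\le N_d\le\beta^d$ for all $d\ge1$. (c) The function $\beta$ is nondecreasing and continuous.*

*Proof.* (a) The function $\psi(u)=u$ is a certificate for $1+\alpha$, and a $(1+\lceil\alpha\rceil)$-ary subtree has score $1$. If one leaf is deleted from the full tree, the scores of its ancestors rise by $s-1-\alpha$ per level until they reach $1$. So $M_r<s^r$ for some $r$ when $\alpha<s-1$.

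(b) Rounding the positive scores at height $e$ up to $1$ shows that $N_{d+e}\ge N_dN_e$. Hence $N_d^j\le N_{jd}\le M_{jd}$ for all $j$, and $N_d\le\beta^d$.

If $\alpha=s-1$, all scores are $0$ or $1$, so $N_d=M_d\ge\beta^d$. Otherwise put $\theta=\alpha/(\beta-1)$, so that $\alpha/(s-1)<\theta\le1$ by (a). Joining $s$ copies of a set of score $u\ge\theta$ gives score $\min(1,su-\alpha)$, and $su-\alpha-u\ge(s-1)\theta-\alpha>0$. A fixed number $r$ of such steps therefore reaches score $1$. So a set of height $d$ and score at least $\theta$ has size at least $s^{-r}M_{d+r}\ge s^{-r}\beta^d$.

We claim that every set of height $d$ and score $u$ has size at least $s^{-r}u\beta^d$. Only the case $0<u<\theta$ remains, and then $d\ge1$. By induction and (2), the size is at least $s^{-r}(u+\alpha)\beta^{d-1}$. This proves the claim, because $u+\alpha\ge\beta u$ for $u<\theta$. Applying the claim to the children of a root of positive score gives $N_d\ge s^{-r}\alpha\beta^{d-1}$.

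(c) At a fixed height there are finitely many sets, and their scores are continuous and nonincreasing in $\alpha$. This gives monotonicity.

If $\alpha<s-1$, joining $s$ copies of a set realizing $M_d(\alpha)$ gives $\gamma$-score $1$ for all $\gamma$ near $\alpha$. Hence $\beta(\alpha+)^{d+1}\le sM_d(\alpha)$.

For $\gamma<\alpha$, a set realizing $N_d(\gamma)$ gives some child of the root a $\gamma$-score above $\gamma/s$. If $\gamma$ is near enough to $\alpha$, that child has positive $\alpha$-score. By (b),
$$
c_\alpha\beta(\alpha)^{d-1}\le N_{d-1}(\alpha)\le N_d(\gamma)\le\beta(\alpha-)^d .
$$
Letting $d\to\infty$ in both bounds proves continuity. ∎

### A.2 Proof of Theorem 1

**Part (i).** It remains to show that $\beta>1+\alpha$ for non-integer $\alpha$. Put $\theta=\lceil\alpha\rceil-\alpha\in(0,1)$, and $\psi(u)=u+\alpha/2$ for $u>0$. A node of score $u>0$ has at least $\lceil u+\alpha\rceil$ children of positive score, so
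$$
\sum_j\psi(u_j)-(1+\alpha)\psi(u)\ge\alpha(1-u)+\frac\alpha2\big(\lceil u+\alpha\rceil-1-\alpha\big).
$$
The right side is at least $\alpha\theta/2$ if $u>\theta$, and at least $\alpha(1-\theta)/2$ otherwise. Since $\psi$ is bounded, it is a certificate for some $b>1+\alpha$.

**Part (ii).** We use a standard argument from multiplicative decision processes [12]. If $q\alpha$ is an integer, positive scores lie in $U=\{1/q,\dots,1\}$. A *policy* assigns to each $u\in U$ a tuple of $s$ scores in $U\cup\{0\}$ satisfying (2). Its matrix $A$ records in row $u$ how many children have each score in $U$. Following a policy down from the root and taking all leaves with a positive assigned score gives $\beta\le\rho(A)$, the spectral radius.

Let $T\psi=\min_AA\psi$, coordinatewise. One policy attains all coordinates, because rows are chosen independently. For $\eta>0$, Brouwer's theorem gives a positive probability vector $\psi_\eta$ with $T\psi_\eta+\eta\mathbf 1=b_\eta\psi_\eta$. Thus $b_\eta=\rho(A_\eta+\eta\mathbf 1\mathbf 1^\top)$ for some policy $A_\eta$. Passing to a subsequence as $\eta\to0$ gives a policy $A$ and a probability vector $\psi$ with $T\psi=\rho(A)\psi$. As $T\psi$ is nondecreasing in $u$ and $\rho(A)\ge\beta>0$, we have $\psi(1)>0$. So $\psi$ is a certificate, and $\beta=\rho(A)$ is an algebraic integer.

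For $\alpha=p-\frac12$, give a node of score $1$ a total of $p$ children of score $1$ and one of score $\frac12$. Give a node of score $\frac12$ just $p$ children of score $1$. The spectral radius $b\in(p,p+1)$ solves $b^2=pb+p$. Take $\psi(1)=1$ and $\psi(\frac12)=p/b$, so that $\psi(u)\ge u$. The children of any node of score $\frac12$ have total weight at least $p=b\psi(\frac12)$. Those of a node of score $1$ have weight at least $p+p/b=b$ if one of them has score $\frac12$, and at least $p+1>b$ otherwise. So $\psi$ is a certificate for $b$.

For $\alpha=1/q$ with $q$ odd, give a node of score $1$ two children of score $(q+1)/(2q)$. Give a node of score $u\in(0,1)$ one child of score $u+1/q$. The number of nodes doubles every $(q+1)/2$ levels, so $\beta\le b:=4^{1/(q+1)}$. Take $\psi(i/q)=b^i$ for $i\ge1$. If a node of score $i/q$ has $r$ positive children, the AM–GM inequality and (2) give
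$$
\textstyle\sum_j\psi(u_j)\ge r\,b^{(i+1)/r}\ge b^{i+1}.
$$
The last step uses $b^{i+1}\le4$ and $r\ge4^{1-1/r}$ for positive integers $r$.

**Part (iii).** Let $\alpha=p+\eta$. A $(p+1)$-ary subtree of height $d$ has score at least $1-\eta(p+1)^d$. Take the largest $d$ with $\eta(p+1)^d\le1/(2p+4)$. Joining $p+2$ copies gives score $1$, so $\beta^{d+1}\le(p+2)(p+1)^d$. Since $d\sim\log(1/\eta)/\log(p+1)$, this is the upper bound.

For the lower bound, put $x(u)=1-u+\eta/p$ and $\psi(u)=x(u)^{-\tau}$ for $u>0$, where
$$
\tau=\frac{\log\frac{p+2}{p+1}}{\log\big[(p+1)(1+p/\eta)\big]} .
$$
A positive node has at least $p+1$ positive children. If it has exactly $p+1$, then $x(u)$ is the sum of their values $x(u_j)$, and convexity gives $\sum_j\psi(u_j)\ge(p+1)^{1+\tau}\psi(u)$. If it has more, then
$$
\textstyle\sum_j\psi(u_j)\ge(p+2)(1+p/\eta)^{-\tau}\psi(u)=(p+1)^{1+\tau}\psi(u).
$$
Hence $\beta\ge(p+1)^{1+\tau}$, which matches the upper bound. ∎

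## Appendix B. Proof of recovery through a fixed mask

We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [13]. Let $X$ be the sum of $n$ draws from a population of numbers in $[0,1]$, with $\mathbb EX=\mu\le\mu_+$. For $0<t\le1$,
$$
\begin{gathered}
\mathbb P[X\ge(1+t)\mu_+]\le e^{-t^2\mu_+/3},\qquad
\mathbb P[X\le(1-t)\mu]\le e^{-t^2\mu/2},\\
\mathbb P[|X-\mu|\ge tn]\le2e^{-2t^2n}.
\end{gathered}\tag{3}
$$

### B.1 Decoding a latent

If $\alpha=s-1$, let $I_\ell$ consist of all $s^\ell$ leaves. Otherwise, use Lemma 6(c) to choose $\gamma\in(\alpha,s-1]$ and $d$ with $M_d(\gamma)\le(\beta+\varepsilon)^d$. For $\ell=jd+r$ with $0\le r<d$, place the $j$-fold iterate of a set realizing $M_d(\gamma)$ beneath each of the $s^r$ nodes of level $jd$. The resulting set $I_\ell$ has $\gamma$-score $1$ and size at most $s^d(\beta+\varepsilon)^\ell$. Over all $\ell$, the subtrees of any given height show at most $2^{s^d}$ different patterns.

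The *list* $A_w$ of a node $w$ is the set of symbols that can generate the tokens read beneath it. It is a singleton at a leaf that is read, and is $V$ if nothing is read beneath $w$. At an internal node, it consists of the parents of the rules lying in the product of the children's lists. It always contains the true symbol.

**Lemma 7 (Decoding).** *With probability $1-O(Lv\,e^{-\varepsilon m/6})$ over the grammar, the following holds for all $\ell\le L$ and $a\in V$. If a level-$\ell$ node carries $a$ and $I_\ell$ is read beneath it, then its list is $\{a\}$ with probability at least $1-\varepsilon$.*

*Proof.* If $\alpha=s-1$ this is unambiguity of the grammar. Otherwise, for a node $w$ with symbol $h_w$ and $\gamma$-score $u$, define
$$
\pi_w=\max_{b\in V}\ \frac1v\sum_{a\in V}\mathbb P[b\in A_w\mid h_w=a].
$$
We show by induction on the level that $\pi_w\le3v^{-u}$. This is clear at leaves and when $u=0$.

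Let $w$ be at level $t+1$ with $u>0$. Fix lower rules for which the claim holds at its children, whose values we denote by $\pi_j$. By (2), $\prod_j\pi_j\le3^sv^{-u-\gamma}$. Fix $b$ and condition on $\mathcal R_{t,b}$. For $\nu\in V^s$, let $g(\nu)$ be the probability that $b\in A_w$ when the children carry $\nu$. This function does not depend on the other rules of level $t$. By a union bound over $\mathcal R_{t,b}$, its average over $V^s$ is at most $m\prod_j\pi_j=o(v^{-u})$.

The other rules of level $t$ are a uniform sample from a set of at least $(1-f_0)v^s$ tuples. The sum $X$ of $g$ over them thus has mean at most $\mu_+:=mv^{1-u}$, and $\mu_+\ge m$. By (3), $X\le2\mu_+$ except with probability $e^{-m/3}$. In that case
$$
\frac1v\sum_a\mathbb P[b\in A_w\mid h_w=a]=\frac1v+\frac X{vm}\le3v^{-u}.
$$

Now suppose that $u=1$. Fix $a$, and condition instead on all rules of level $t$ outside $\mathcal R_{t,a}$. Let $g(\nu)$ be the probability that one of them lies in the product of the children's lists, when the children carry $\nu$. Its average over $V^s$ is at most $vm\prod_j\pi_j=o(1)$, and so is its average over the unused tuples. By (3) with $\mu_+=\varepsilon m/2$,
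$$
\mathbb P[A_w\ne\{a\}\mid h_w=a]=\frac1m\sum_{\nu\in\mathcal R_{t,a}}g(\nu)\le\varepsilon
$$
except with probability $e^{-\varepsilon m/6}$. A union bound over levels, patterns and symbols completes the proof. ∎

### B.2 Identifying synonyms

Let $\mu_\ell$ be the law of the first symbol of level $\ell$. Let $D_\ell(a)=\{z\in V^{s-1}:(a,z)\in\mathcal S_\ell\}$.

**Lemma 8.** *With probability $1-O(Lv^2e^{-cm})$, we have $\mu_\ell(a)\in[1/(2v),2/v]$ for all $\ell$ and $a$, and for each $\ell<L$ the sets $D_\ell(a)$ are nonempty and distinct.*

*Proof.* The law $\mu_L$ is uniform. Suppose that the bound holds for $\mu_{\ell+1}$, which is independent of $\mathcal R_\ell$. Generate $\mathcal R_\ell$ by a uniform bijection from $V^s$ to $v^s$ slots, of which $m$ belong to each parent and the rest are blank. Give the slots of $a$ weight $v\mu_{\ell+1}(a)/2\le1$, and blank slots weight $0$. The tuples starting with $b$ receive total weight $vm\mu_\ell(b)/2$, whose mean is $m/2$. By (3) it lies in $[m/4,m]$ except with probability $2e^{-m/16}$. This gives the bound for $\mu_\ell$.

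Similarly, $|D_\ell(a)|\ge m/2$ except with probability $e^{-m/8}$. Given such a set $D_\ell(a)$ and $b\ne a$, the probability that $D_\ell(b)$ contains it is at most $(f_0/(1-1/v))^{m/2}$. A union bound finishes the proof. ∎

**Proof of Theorem 2.** The algorithm reads at most $s^2\sum_{\ell\le L-2}|I_\ell|\le C(\beta+\varepsilon)^L$ positions per sentence. If the exponent $c$ in the theorem is below $\alpha$, Lemmas 7 and 8 hold with probability $1-o(1)$. Fix such a grammar.

The first $s^2$ symbols of level $\ell$ form one of $vm^{s+1}$ possible strings, each of probability at least $1/(2vm^{s+1})$. Given the string, the $s^2$ subtrees are independent. So all lists computed with the true rules are singletons with probability at least $2^{-s^2}$. With
$$
P\ge2^{s^2+1}vm^{s+1}\log(Lv^2m^{s+1})
$$
sentences, every possible string at every level is decoded at least once, except with probability $1/v$.

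On this event we argue by induction. If the rules below level $\ell$ have been recovered, the algorithm computes the true lists up to renaming. It therefore sees exactly the strings $(\nu^1,\dots,\nu^s)\in\mathcal S_\ell^s$ whose parents form a tuple of $\mathcal S_{\ell+1}$. If $\nu^1$ has parent $a$, its continuations are the expansions of the elements of $D_{\ell+1}(a)$. By Lemma 8 and unambiguity, every grammatical tuple appears, and two tuples have the same continuations exactly when they are synonyms. ∎

## Appendix C. Proof of the lower bounds

Fix $\gamma\in(0,\alpha)$, to be chosen below, and put $\delta=(\alpha-\gamma)/4$. For large $v$ we have $m\ge2^sv^{\gamma+3\delta}$. Scores in this appendix are $\gamma$-scores. The exponent $c$ in the range of $L$ is taken to be at most $\delta/3$.

### C.1 Small observations have flat likelihoods

An *observation* $y$ of height $h$ assigns symbols to some of the descendants lying $h$ levels beneath a node. Its *likelihood* $\lambda_y(a)$ is the probability that the subtree grown from $a$ agrees with $y$. Call a nonnegative function *$\omega$-flat* if its maximum is at most $e^\omega$ times its minimum. The zero function is flat.

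**Lemma 9 (Flatness).** *Let $1\le h_0\le h$, and fix an observation $y$ of height $h$ with $n<N_{h_0}(\gamma)$ symbols. Except with probability $O(nhv\,e^{-v^\delta/27})$ over the grammar, $\lambda_y$ is $v^{-\delta-\gamma(h-h_0)/2}$-flat.*

*Proof.* To each node attach the likelihood of the part of $y$ beneath it. This is identically $1$ except at the observed positions and their at most $nh$ ancestors. If one of these functions vanishes identically, so does $\lambda_y$. Otherwise normalize each to have mean $1$ over $V$.

We first show, level by level, that the normalized likelihood $\lambda$ of a node of score $u$ satisfies
$$
\max\lambda\le2v^u,\qquad\text{and $\lambda$ is $v^{-\delta}$-flat if }u=0. \tag{4}
$$
This holds at height $0$. Suppose that it holds for the children of a node, with likelihoods $\lambda_j$ and total score $\sigma$. The function $g(\nu)=\prod_j\lambda_j(\nu_j)$ has mean $1$ over $V^s$ and is bounded by $B:=2^sv^\sigma$. It is independent of the rules $(\mathcal R_a)_{a\in V}$ that expand this node. The node's likelihood is proportional to
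$$
\Lambda(a)=\frac1m\sum_{\nu\in\mathcal R_a}g(\nu).
$$
We apply (3) to $g/B$, noting that $m/B\ge v^{3\delta+\gamma-\sigma}$.

- If $u=1$, then (4) is trivial, since a nonnegative function of mean $1$ on $V$ is at most $v$.
- If $0<u<1$, then $u=\sigma-\gamma$. The upper tail with $\mu_+=v^um/B\ge v^{3\delta}$ gives $\Lambda(a)\le\frac32v^u$ for all $a$. The lower tail for all $vm$ rules, with $\mu=vm/B\ge v^{3\delta}$, shows that the mean of $\Lambda$ is at least $\frac34$. This gives (4).
- If $u=0$, then $m/B\ge v^{3\delta}$. The two tails with $t=v^{-\delta}/3$ give $|\Lambda(a)-1|\le t$ for all $a$. Since $(1+t)/(1-t)\le e^{3t}$, this gives (4).

The failure probability is $O(ve^{-v^\delta/27})$ per node.

Since $n<N_{h_0}(\gamma)$, every node at height $h_0$ has score $0$, so its likelihood is $v^{-\delta}$-flat. Above that height, suppose that the children's likelihoods are $\omega$-flat with $\omega\le v^{-\delta}$. Then $g$ takes values in an interval of length at most $3s\omega$. The last bound in (3), with $t=(v^\delta/m)^{1/2}\le v^{-\gamma/2-\delta}$, gives
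$$
|\Lambda(a)-1|\le3s\,\omega\,v^{-\gamma/2-\delta}\quad\text{for all }a,
$$
except with probability $2ve^{-2v^\delta}$. So $\Lambda$ is $\omega v^{-\gamma/2}$-flat. Iterating this step $h-h_0$ times proves the lemma. ∎

### C.2 Simulating an adaptive learner

Fix $d$ with $N:=N_d(\gamma)\ge4$. By Lemma 6, for any $b<\beta(\alpha)$ we can choose $\gamma$ arbitrarily near $\alpha$, and then $d$, so that
$$
N/2\ge b^d. \tag{5}
$$
Let $\mathcal E_J$ be the event that, for each $1\le j\le J$, every observation of height $d$ with fewer than $N$ symbols beneath a level-$jd$ node has a $v^{-\delta}$-flat likelihood. This event depends only on $\mathcal R_0,\dots,\mathcal R_{Jd-1}$. There are at most $J(v+1)^{s^d}$ such observations, so Lemma 9 gives $\mathbb P[\mathcal E_J]=1-o(1)$.

The construction in the next proof follows [9].

**Lemma 10 (Simulation).** *Fix rules $\mathcal R_0,\dots,\mathcal R_{Jd-1}$ satisfying $\mathcal E_J$. Every learner can be simulated by an algorithm that knows these rules and reads only symbols of level $Jd$. Given those symbols, the two have the same output law. Let $Q_0$ and $Q_J$ count their respective reads within any fixed set of sentences. Then, for every $t>0$,*
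$$
\mathbb EQ_J\le(2/N)^J\,\mathbb EQ_0,\qquad
\mathbb P\big[Q_J>(2/N)^JQ_0+2t\big]\le Jv^{-\delta t/2}.
$$

*Proof.* We convert an algorithm that reads level $jd$ into one that reads level $(j+1)d$, and repeat this $J$ times. We may assume that no position is requested twice.

Consider a request beneath a node $w$ of level $(j+1)d$, and let $y$ be the answers already given beneath $w$. Let $q_a$ be the law of the requested symbol given $y$ and $h_w=a$. To *open* $w$ is to read $a=h_w$. We answer as follows.

1. If $w$ is already open, sample from $q_a$.
2. If $w$ is closed and this is the $N$-th request beneath it, open $w$ and sample from $q_a$.
3. Otherwise put $q_*(z)=\min_aq_a(z)$ and $\zeta=\sum_zq_*(z)$. With probability $\zeta$, sample from $q_*/\zeta$. With the remaining probability, open $w$ and sample from $(q_a-q_*)/(1-\zeta)$. Call this last event an *early opening*.

In every case the answer has law $q_a$ given the past and the true symbols of level $(j+1)d$. Subtrees are independent given those symbols, so the simulation is exact.

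In case 3, both $y$ and its extension $yz$ by the answer have fewer than $N$ symbols. The function $\lambda_y$ is flat and nonzero, hence positive everywhere, and $q_a(z)=\lambda_{yz}(a)/\lambda_y(a)$. Flatness gives $q_*\ge e^{-2v^{-\delta}}q_a$. Each request therefore causes an early opening with conditional probability at most $2v^{-\delta}$.

Let $Q_j$ count the requests at level $jd$ in the chosen sentences, and let $Z_n$ count the early openings among the first $n$ of them. Then
$$
Q_{j+1}\le Q_j/N+Z_{Q_j}.
$$
Since $\mathbb EZ_{Q_j}\le2v^{-\delta}\,\mathbb EQ_j\le\mathbb EQ_j/N$, the first bound follows.

For the second, put $x=v^{\delta/2}$. For large $v$ we have $1+2v^{-\delta}x\le x^{1/N}$. So $x^{Z_n-n/N}$, stopped at the last request, is a nonnegative supermartingale. By Ville's inequality, $Z_n\le n/N+t$ for all $n$ except with probability $x^{-t}$. When this holds for every $j$, we have $Q_{j+1}\le2Q_j/N+t$. Iterating and using $2/N\le1/2$ gives the claim. ∎

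### C.3 Proofs of the theorems

Condition on $\mathcal R_0,\dots,\mathcal R_{L-3}$, the root labels and all coins used by the simulation. The lower rules fix the renaming of symbols, so a correct output determines the unordered collection $\Pi=\{\mathcal R_{L-2,a}:a\in V\}$. This collection is still uniformly distributed, over a set of size at least
$$
\frac{(vm)!}{(m!)^v\,v!}\ge(v!)^{m-1}\ge v^{v(m-1)/2}. \tag{6}
$$

**Proof of Theorem 3.** Take $b=\beta-\varepsilon$ in (5), and $J=\lfloor(L-2)/d\rfloor$. For small enough $c$, the learner's budget gives $(2/N)^JQ_0\le vm/8$. By Lemma 10 with $t=vm/16$, the simulation makes at most $vm/4$ reads with probability $1-o(1)$. After conditioning, the simulation is a $v$-ary decision tree, which has at most $v^{vm/4}$ leaves within that depth. By (6), the probability that any of them gives the correct $\Pi$ is $o(1)$. ∎

**Proof of Theorem 4.** We may assume that the exponent in the statement is nonnegative, since otherwise $P=0$ and (6) applies directly. In particular $\log_\beta k\le L$.

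*Parameters.* Put $\eta=\varepsilon/3$. Choose $\gamma>(1-\eta)\alpha$ and $d$ so that (5) holds with $b=\beta^{1/(1+\eta)}$. Let $J\ge0$ be least with $(N/2)^J\ge k$, so that
$$
Jd\le\log_\beta k+\eta L+d.
$$
Put $t=2(s+1)L/\delta$ and $n=\lfloor2t+1\rfloor$. Let $h_0\ge1$ be least with $N_{h_0}(\gamma)>n$. By Lemma 6(b), $h_0=O(\log L)\le\eta L+O(1)$.

With $h=L-2-Jd$ and $C$ large enough, we get $h-h_0\ge(1-2\eta)L-\log_\beta k-C\ge0$. Consequently
$$
P\le m^{h-h_0-\eta L}\le m^{(1-\eta)(h-h_0)}\le v^{\gamma(h-h_0)}. \tag{7}
$$

*Reduction to few symbols.* Apply Lemma 10 to each sentence. Since $P\le v^{sL}$, the simulation reads at most $n$ symbols of level $Jd$ in every sentence, except with probability $PJv^{-\delta t/2}\le Lv^{-L}=o(1)$. Halt it if it attempts to read more.

There are at most $(1+vs^L)^n=\exp(O(L^2\log v))$ observations of height $h$ with at most $n$ symbols beneath a node of level $L-2$. Since $L\le v^{\delta/3}$, Lemma 9 shows that with probability $1-o(1)$ all of them have $\omega$-flat likelihoods, where $\omega=v^{-\delta-\gamma(h-h_0)/2}$. This event depends only on $\mathcal R_0,\dots,\mathcal R_{L-3}$. By (7), $P\omega^2\le v^{-2\delta}$.

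*Indistinguishability.* Condition as in (6), on lower rules satisfying this event and $\mathcal E_J$. The halted simulation is a decision tree, and each leaf records an observation $y_i$ in each sentence $i$. If the top rules are $G=(\mathcal R_{L-2},\mathcal R_{L-1})$, the leaf has probability $\prod_ip_{G,i}(y_i)$, where $p_{G,i}(y_i)$ is the probability that sentence $i$ agrees with $y_i$.

Each $p_{G,i}(y_i)$ is an average, over the $s^2$ symbols of level $L-2$, of a product of $s^2$ functions that are $\omega$-flat and do not depend on $G$. Fix a reference choice $G'$. The same leaves have positive probability under $G$ and $G'$, and on them the ratios $r_i=p_{G,i}(y_i)/p_{G',i}(y_i)$ satisfy $|\log r_i|\le s^2\omega$.

Moreover $\mathbb E_{G'}r_i=1$. Indeed, this expectation is the total probability of the leaves when sentence $i$ is drawn from $G$ and the others from $G'$. Using $e^x-1-x\le x^2$ for $|x|\le1$, the laws of the leaf satisfy
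$$
\mathrm{KL}(\mathbb P_{G'}\,\|\,\mathbb P_G)=\sum_{i=1}^P\mathbb E_{G'}[r_i-1-\log r_i]\le s^4P\omega^2\le s^4v^{-2\delta}.
$$
By Pinsker's inequality, the output law under every $G$ is within $o(1)$ in total variation of the law under $G'$. An output drawn from that fixed law is independent of $\Pi$, so by (6) it is correct with probability $o(1)$. ∎

**Proof of Corollary 5.** The first claim is Lemma 7 with $\ell=L$. For the second, take $b=\beta-\varepsilon$ in (5) and $J=\lfloor L/d\rfloor$. Lemma 10 gives $\mathbb P[Q_J\ge1]\le Ck(\beta-\varepsilon)^{-L}$. The event $Q_J=0$, and the output on that event, are determined by the coins alone. The probability that $Q_J=0$ and the output equals the root is therefore at most $1/v$. ∎
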